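# A Short Proof of the Guarantee for Khachai's Minimal Committee Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Khachai's approximation algorithm for a minimal committee is considered for a system of $m=2k+n-1$ strict homogeneous linear inequalities in $n\ge2$ variables, where $k\ge1$ and any $n$ inequalities have a common solution. A short proof is given that the algorithm is correct, makes at most $\lceil k/(n-1)\rceil$ iterations, and meets its known accuracy estimate. Both bounds on the size of a committee are obtained by counting violated inequalities, without integer programming or duality. The only fact borrowed in this proof is that more than $n$ vectors in an $n$-dimensional space are linearly dependent.

## INTRODUCTION

A majority vote of linear classifiers can separate a sample that no single one of them separates. In terms of inequalities, a solution of a system is replaced by a *committee*, a notion that goes back to Ablow and Kaylor [1] (see the survey [2]). Khachai [3] developed the constructions of [4, 5] into a polynomial algorithm that finds a small committee when any $n$ inequalities in $n$ variables are consistent. The main result of [3], Theorem 6, establishes the correctness and accuracy of this algorithm. Related algorithms are studied in [6] and, for separating sets in general position, in [7].

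In [3], correctness is proved by an induction that maintains vote counts for three classes of inequalities. For accuracy, the problem is converted by a theorem from [8] into an integer program over the maximal consistent subsystems. That program is relaxed and dualized, and the resulting bound is rounded using the fact that a minimal committee has odd size. The solvability of the subsystems met by the algorithm is taken for granted.

This paper proves the same theorem, for the same algorithm and under the same assumptions, without any of these steps, and also verifies the solvability. Both halves of the proof are counts of the members that violate an inequality.

The algorithm and the estimates belong to [3]. Double counting is a standard device for majority votes (cf. [2]), and the count below is the elementary counterpart of the constant dual vector in [3]. The solvability lemma is a case of Helly's theorem, and its proof is Radon's argument [9]. Only the shorter derivation is offered as a contribution. The comparison is made with the proof in [3]; the full texts of [2, 4–7] were not available for comparison.

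## PROBLEM OF MINIMAL COMMITTEE

Let $n\ge2$, $a_1,\dots,a_m\in\mathbb Q^n$, and $\mathbb N_m=\{1,\dots,m\}$. The system

$$(a_j,x)>0\quad(j\in\mathbb N_m),\qquad x\in\mathbb Q^n,\tag{1}$$

may be inconsistent. Its subsystems are identified with subsets of $\mathbb N_m$. A vector $x$ *violates* inequality $j$ if $(a_j,x)\le0$. Only signs matter, so the normalizations of $a_j$ and $x$ made in [3] are omitted.

A sequence of $q$ vectors, with repetitions allowed, is a *committee* of (1) if every inequality is violated by fewer than $q/2$ of its members. The least possible $q$ is denoted by $q_{\min}$, and a committee of this size is *minimal*.

## APPROXIMATION ALGORITHM

The assumptions are those of [3]:

(A) any $n$ inequalities of (1) have a common solution;

(B) $m=2k+n-1$ for an integer $k\ge1$. In particular, $m>n$.

For $z\in\mathbb Q^n$, put

$$H(z)=\{j\in\mathbb N_m:(a_j,z)\ge0\}.$$

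Every index lies in $H(z)$ or in $H(-z)$, and it lies in both exactly when $(a_j,z)=0$. In this notation, the algorithm of [3] is as follows.

**Step 1.** Choose $z^0\ne0$ orthogonal to $a_1,\dots,a_{n-1}$, changing its sign if necessary so that $|H(z^0)|\ge|H(-z^0)|$. Record a solution $x^0$ of the subsystem $H(z^0)$ of (1), and put $J=\mathbb N_m\setminus H(z^0)$.

**Step 2.** If $J$ is empty, output the recorded vectors and stop.

**Step 3.** Choose $\min\{|J|,n-1\}$ indices in $J$ and a vector $z\ne0$ orthogonal to the corresponding $a_j$. Record a pair of vectors: a solution of the subsystem $H(z)$ and a solution of the subsystem $H(-z)$.

**Step 4.** Delete from $J$ every $j$ with $(a_j,z)=0$ and return to Step 2.

An *iteration* is a complete pass through Steps 2–4.

## ACCURACY AND COMPLEXITY ESTIMATES

Let $q_{\rm approx}$ be the number of vectors in the output, and let $\alpha=q_{\rm approx}/q_{\min}$. We first check that the solutions requested by the algorithm exist. The vectors $a_j$ need not be in general position.

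**Lemma.** Under (A) and (B), the subsystem $H(z)$ of (1) is consistent for every $z\ne0$.

**Proof.** Otherwise, take an inclusion-minimal inconsistent $S\subseteq H(z)$. By (A), $|S|>n$. For each $i\in S$, choose a solution $y^i$ of $S\setminus\{i\}$. It remains a solution when a positive multiple of $z$ is added to it, so we may assume that $(y^i,z)>0$.

Since $|S|>n$, there is a nontrivial relation $\sum_{i\in S}\lambda_iy^i=0$. Its scalar product with $z$ shows that both signs occur among the $\lambda_i$. Put

$$y=\sum_{\lambda_i>0}\lambda_iy^i=\sum_{\lambda_i<0}|\lambda_i|\,y^i.$$

For any $j\in S$, one of these two nonempty sums omits $y^j$, and that sum gives $(a_j,y)>0$. Thus $y$ solves $S$, a contradiction. □

**Theorem 1** ([3, Theorem 6]). Let system (1) satisfy (A) and (B).

(i) Whatever choices are made, every step of the algorithm can be carried out. The algorithm stops after $r\le\lceil k/(n-1)\rceil$ iterations and outputs a committee of $2r+1$ members.

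(ii) If $t\ge0$ is an integer and no consistent subsystem has more than $k+n-1+t$ inequalities, then

$$1\le\alpha\le\frac{2\left\lceil\dfrac{k}{n-1}\right\rceil+1}{2\left\lceil\dfrac{k-t}{2t+n-1}\right\rceil+1}.\tag{2}$$

For fixed $n$ and $t$, the right-hand side tends to $1+2t/(n-1)$ as $k\to\infty$.

**Proof.** (i) The vectors $z^0$ and $z$ exist because each is subject to fewer than $n$ homogeneous equations. The recorded solutions exist by the Lemma.

At most $m-(n-1)=2k$ of the numbers $(a_j,z^0)$ are nonzero, and at most half of these are negative. So initially $|J|\le k$. Each iteration either empties $J$ or deletes at least $n-1$ indices, whence $r\le\lceil k/(n-1)\rceil$.

Fix an inequality $j$. Each of the $r$ pairs violates it at most once, since $j\in H(z)\cup H(-z)$. If $x^0$ violates it, then $j$ was placed in $J$. In that case, the pair from the iteration that deleted $j$ does not violate it at all, since there $j\in H(z)\cap H(-z)$. Either way, at most $r$ of the $2r+1$ recorded vectors violate $j$. They therefore form a committee.

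(ii) Take a minimal committee, and let $s$ be the largest number of its members that violate one and the same inequality. Then $q_{\min}\ge2s+1$. Select any $2s+1$ members. Each violates at least $m-(k+n-1+t)=k-t$ inequalities, and each inequality is violated by at most $s$ of them. Hence

$$(2s+1)(k-t)\le sm=s(2k+n-1),$$

that is, $k-t\le s(2t+n-1)$. Since $s$ is an integer,

$$q_{\min}\ge2\left\lceil\frac{k-t}{2t+n-1}\right\rceil+1.\tag{3}$$

Without their ceilings, the numerator and denominator in (2) equal $m/(n-1)$ and $m/(2t+n-1)$, and each ceiling adds less than 2 to the respective expression. In particular, the denominator is positive, so (i) and (3) give (2). The same observation gives the limit. □

**Remark.** The algorithm can be implemented in polynomial time. It solves $r+1$ systems of homogeneous equations and $2r+1\le m$ consistent subsystems of (1), all with coefficients taken directly from the input. By homogeneity, each subsystem may be written in the form $(a_j,x)\ge1$. It remains to apply Gaussian elimination and Khachiyan's theorem [10]: a solution of a consistent rational system of nonstrict linear inequalities can be found in time polynomial in its binary length.

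**Corollary.** Under the assumptions of Theorem 1(ii),

$$q_{\rm approx}-q_{\min}\le2\left\lceil\frac{tm}{(n-1)(2t+n-1)}\right\rceil.$$

**Proof.** Use (i), (3), and $\lceil u\rceil-\lceil v\rceil\le\lceil u-v\rceil$ with $u=k/(n-1)$ and $v=(k-t)/(2t+n-1)$. □

## UNIFORMLY DISTRIBUTED SYSTEMS OF INEQUALITIES

The case of exactness singled out in [3] follows directly from the definition below. No description of the maximal consistent subsystems is needed.

**Definition** (after Gale [11]). A system (1) satisfying (B) is *uniformly distributed* if every $x\ne0$ satisfies at least $k$ of its inequalities.

**Theorem 2** ([3, Theorem 8]). For a uniformly distributed system, $q_{\min}=2\lceil k/(n-1)\rceil+1$, and the algorithm finds a minimal committee in polynomial time.

**Proof.** Let $x\ne0$. By the definition, applied to $x$ and $-x$, at least $k$ of the numbers $(a_j,x)$ are positive and at least $k$ are negative. So at most $n-1$ of them vanish. Hence any $n$ of the vectors $a_j$ are linearly independent, the corresponding equations $(a_j,x)=1$ are solvable, and (A) holds.

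Moreover, no vector satisfies more than $m-k=k+n-1$ inequalities. Theorem 1 thus applies with $t=0$, and the upper bound in (i) coincides with the lower bound (3). The running time is given by the Remark. □

## CONCLUSIONS

Under (A) and (B), Khachai's guarantee rests on three elementary facts. The inequalities whose vectors $a_j$ lie in a closed half-space bounded by a hyperplane through the origin are consistent. A pair of solutions for two opposite half-spaces violates each inequality at most once, and violates none on the common boundary. Finally, the violations in a committee can be counted either by members or by inequalities. The first two facts give the correctness of the algorithm and the size of its output, and the third gives its accuracy.
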